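# STATIONARITY AND SHORT MEMORY OF CRITICAL NONLINEAR AUTOREGRESSIONS OF INFINITE ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the chain $X_t=G(X_{t-1},X_{t-2},\ldots)+\varepsilon_t$ when the Lipschitz coefficients of $G$ sum to one. The innovations are iid, centered and square integrable, with a density bounded away from zero on compact sets. If $G$ is not affine, an integrable nonanticipative stationary solution exists if and only if $G(y,y,\ldots)-y$ takes both signs, and it is then unique. If the innovations have a moment of order greater than four, its predictive dependence measures are summable. Under these assumptions, long memory therefore occurs only for affine maps with a unit root. For fractional coefficients of order $d$, a moment of order greater than $2+2d$ suffices, and this threshold is sharp. For smooth innovation densities, kernel density estimators of these nonlinear chains attain the iid uniform rate.

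**1. Introduction.** This paper concerns the stationary solutions of the chain with infinite memory

$$X_t=G(X_{t-1},X_{t-2},\ldots)+\varepsilon_t,\qquad t\in\mathbb Z, \tag{1.1}$$

where the $\varepsilon_t$ are centered, independent and identically distributed (iid), and

$$|G(x)-G(y)|\le\sum_{j=1}^\infty\omega_j|x_j-y_j|,\qquad \omega_j\ge0. \tag{1.2}$$

When $\sum_j\omega_j<1$, Doukhan and Wintenberger **[6]** showed that (1.1) has a unique causal stationary solution, which is weakly dependent. Long memory first appears in the critical case $\sum_j\omega_j=1$. The basic example is the fractional ARIMA model, for which $G(x)=\sum_j\omega_jx_j$ and

$$1-\sum_{j=1}^\infty\omega_js^j\sim(1-s)^d\quad\text{as }s\uparrow1, \tag{1.3}$$

with $0<d<1/2$. Critical linear equations are treated by Giraitis, Surgailis and Škarnulis **[7]**.

Wu, Huang and Huang **[17]** and Xiao and Yin **[18,** Section 4] use (1.1)–(1.3) as a nonlinear example for kernel estimation under long-range dependence. Given a stationary causal solution, they bound its dependence measures by those of the linear model. The resulting uniform error bound for the kernel density estimator contains, up to logarithms, a term $n^{d-1/2}$. This term exceeds the iid rate $(n^{-1}\log n)^{2/5}$ when $d>1/10$. Chen and Wu **[2]** give sufficient conditions for stationarity that allow long-range dependence, and they also bound the dependence measures through the Lipschitz coefficients.

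Two questions remain. Exactly which critical chains have a stationary solution? And is the long memory allowed by these bounds actually present? The $\omega_j$ alone cannot decide either question.

We answer both for innovations whose density is bounded away from zero on compact sets. No monotonicity, symmetry or differentiability of $G$ is assumed, and no rate of decay of $\omega_j$ is needed. Let $G$ be non-affine.

- For innovations with finite variance, a stationary solution (in the sense of Section 2) exists if and only if $G(y,y,\ldots)-y$ takes both signs. It is unique and causal (Theorem 3.1).
- If the innovations have a moment of order $q>4$, the solution has summable predictive dependence. Under (1.3), $q>2+2d$ is enough (Theorem 3.5).

Thus an arbitrarily small nonlinearity, at a single lag, removes long memory as long as the coefficients still sum to one. For smooth innovation densities the term $n^{d-1/2}$ then disappears (Theorem 4.1). The moment threshold cannot be lowered (Proposition 4.2), and the value one of $\sum_j\omega_j$ cannot be raised (Example 4.3). The fourth moment is familiar from Daley's work **[3]** on the correlations of waiting times in a queue, which corresponds to $G(x)=\max(x_1,0)-1$.

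Several tools are borrowed. We dominate the chain by an infinite-order Lindley recursion, solved in the manner of Loynes **[12]**, and we treat large innovations as sources in a directed form of the divisible sandpile **[11]**. Uniqueness uses the device of Yamada and Watanabe **[19]** and an argument of Choquet–Deny type.

Driving two copies of the chain by the same innovations is not suitable for bounding the dependence. For $G(x)=|x_1|-1$, two such copies approach each other only when they straddle the origin, which becomes rare as they get close. Other failures of this coupling are given in **[5]**. We instead round the difference of the copies at random to a lattice, as in Wilson's multishift coupling **[14]**. We then follow it along renewal paths by size biasing, as is done for branching processes in **[13]**.

**2. Conditions and notation.** Write $\|Y\|_p=(E|Y|^p)^{1/p}$, $\|\cdot\|=\|\cdot\|_2$ and $y^+=\max(y,0)$. The letter $C$ stands for constants that may differ between occurrences. The map $G$ is defined on the sequences $x=(x_j)_{j\ge1}$ with $|x|_\omega:=\sum_j\omega_j|x_j|<\infty$. It is *affine* if $G(x)=a_0+\sum_{j\ge1}a_jx_j$. An affine map has a *unit root* if $1-\sum_{j\ge1}a_js^j=0$ for some complex $s$ with $|s|=1$.

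For a two-sided sequence $w$, put $(\omega*w)_t=\sum_{j\ge1}\omega_jw_{t-j}$. Operations and inequalities on sequences are coordinatewise. Let $0=\tau_0<\tau_1<\cdots$ be a renewal process with step distribution $\omega$, defined on a separate space with probability $P_\tau$ and expectation $E_\tau$. Its renewal sequence is $u_k=\sum_{i\ge0}P_\tau(\tau_i=k)\le1$.

**Condition 2.1.**

(i) $G$ satisfies (1.2) with $\sum_j\omega_j=1$.

(ii) $E\varepsilon_0=0$, $E|\varepsilon_0|^q<\infty$ for some $q\ge2$, and $\varepsilon_0$ has a density $f_\varepsilon$ that is bounded away from zero on compact sets.

(iii) For some $0<d\le1$, we have $\sum_{k\in A}u_k\le C|A|^d$ for all finite sets $A\subset\mathbb Z$.

Condition (iii) always holds with $d=1$. If (1.3) holds with $0<d<1$, then (iii) holds with the same $d$. Indeed, Karamata's theorem gives $\sum_{j>k}\omega_j\sim k^{-d}/\Gamma(1-d)$. Gnedenko's local limit theorem **[9,** Chapter 4] then gives $\sup_kP_\tau(\tau_i=k)\le Ci^{-1/d}$, and so

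$$\sum_{k\in A}u_k\le1+\sum_{i\ge1}\min(1,C|A|i^{-1/d})=O(|A|^d).$$

A *stationary solution* is a strictly stationary sequence $(X_t,\varepsilon_t)$ satisfying (1.1), such that $E|X_0|<\infty$ and $\varepsilon_t$ is independent of $(X_s,\varepsilon_s)_{s<t}$ for each $t$. We write $\mathbf X_t=(X_{t-1},X_{t-2},\ldots)$ and $G_t=G(\mathbf X_t)$. The solution is *causal* if $X_t=J(\mathcal F_t)$ for a measurable $J$, where $\mathcal F_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$.

For a causal solution, let $\mathcal F_t^*$, $X_t^*$ and $G_t^*$ be obtained on replacing $\varepsilon_0$ by an independent copy $\varepsilon_0'$. Let $\mathcal W$ be the Wasserstein distance, that is, the infimum of $E|Y-Y'|$ over couplings of two laws. We use the following form of Wu's predictive dependence measure **[15]**:

$$\delta_p(k)=\big\|\mathcal W\big(\mathrm{Law}(G_k|\mathcal F_0),\ \mathrm{Law}(G_k^*|\mathcal F_0^*)\big)\big\|_p,\qquad k\ge1. \tag{2.1}$$

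Let $\mathcal P_t=E(\cdot|\mathcal F_t)-E(\cdot|\mathcal F_{t-1})$, and let $\phi$ be Lipschitz. Then $\mathcal P_0\phi(X_k)$ is the conditional mean, given $\mathcal F_0$, of $E[\phi(X_k)|\mathcal F_0]-E[\phi(X_k^*)|\mathcal F_0^*]$. Hence

$$\|\mathcal P_0\phi(X_k)\|_p\le\mathrm{Lip}(\phi)\,\delta_p(k). \tag{2.2}$$

Comparison with the linear model gives only $\delta_p(k)\le u_k\|\varepsilon_0-\varepsilon_0'\|_p$, and $\sum_ku_k=\infty$.

**3. Main results.**

**3.1. Stationary solutions.**

**Theorem 3.1.** *Assume conditions* (i)–(ii), *and suppose that $G$ is not affine. Then* (1.1) *has a stationary solution if and only if*

$$G(a,a,\ldots)>a\quad\text{and}\quad G(b,b,\ldots)<b\qquad\text{for some }a,b\in\mathbb R. \tag{3.1}$$

*In that case there is a measurable $J$ such that every stationary solution satisfies $X_t=J(\mathcal F_t)$ almost surely.*

We need three lemmas, in which condition (i) is assumed. The first locates a strict loss in (1.2). Given a lag $r$, let $x^{[v]}$ be $x$ with its $r$th coordinate replaced by $v$.

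**Lemma 3.2.** *If $G$ is not affine, there are a lag $r$ with $\omega_r>0$, a finitely supported sequence $z$, and numbers $h>0$ and $0<\gamma\le1$ such that*

$$|G(z^{[h]})-G(z^{[-h]})|\le2h\omega_r-3\gamma. \tag{3.2}$$

*If $\sum_{j\ne r}\omega_j|x_j-z_j|\le\gamma$ and the closed interval with endpoints $x_r,y_r$ contains $[-h,h]$, then*

$$|G(x)-G(y)|\le|x-y|_\omega-\gamma. \tag{3.3}$$

*Proof.* Suppose that (3.2) never holds. Then for every $r$ and every finitely supported $z$, the function $v\mapsto G(z^{[v]})$ is affine with slope $\pm\omega_r$. The slope is continuous in $z$, so it does not depend on $z$. Thus $G$ is affine on finitely supported sequences, and by density everywhere. This is a contradiction.

For (3.3), replacing $z$ by $x$ increases the left side of (3.2) by at most $2\gamma$. Pass from $x$ to $x^{[y_r]}$ through $x^{[\pm h]}$, and then to $y$, using (1.2) on the remaining pieces. □

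**Lemma 3.3.** *If $G$ is not affine and* (3.1) *holds, there are $\mu\in\mathbb R$, $0<c<1$ and $M_0$ such that, for all $M\ge M_0$ and all $x$,*

$$|G(x)-\mu|\le M-7c+\sum_j\omega_j(|x_j-\mu|-M)^+. \tag{3.4}$$

*Proof.* The function $G(y,y,\ldots)-y$ is nonincreasing. So we may choose $M_1\ge\max(h,\max_j|z_j|)$ and $0<c\le\gamma/10$ with

$$G(M_1,M_1,\ldots)\le M_1-7c,\qquad G(-M_1,-M_1,\ldots)\ge-M_1+7c. \tag{3.5}$$

For $|\mu|\le M_1$, let $\mathcal Q_\mu=[\mu-2M_1,\mu+2M_1]^{\mathbb N}$. This cube contains $z^{[\pm h]}$.

Take $x,y\in\mathcal Q_\mu$ with $x_r\ge y_r$, and consider the closed polygon with vertices $x,z^{[h]},z^{[-h]},y$. Its length in each coordinate is at most $8M_1$. For $j\ne r$ this holds because there are only three vertices. For $j=r$ the length is $2\max(x_r,h)-2\min(y_r,-h)$. Adding the absolute increments of $G$ around the polygon and using (3.2), we obtain

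$$2|G(x)-G(y)|\le8M_1-3\gamma.$$

Hence the oscillation of $G$ on $\mathcal Q_\mu$ is at most $4M_1-14c$. The two closed sets

$$\Big\{\mu:\sup_{\mathcal Q_\mu}G\le\mu+2M_1-7c\Big\},\qquad\Big\{\mu:\inf_{\mathcal Q_\mu}G\ge\mu-2M_1+7c\Big\}$$

therefore cover $[-M_1,M_1]$. By (3.5) and (1.2), the first contains $M_1$ and the second contains $-M_1$. So they have a common point $\mu$.

Projecting $x$ onto $\mathcal Q_\mu$ gives (3.4) with $M=M_0:=2M_1$. The right side of (3.4) is nondecreasing in $M$. □

For $y\in\mathbb R^{\mathbb Z}$, put $\Lambda^0y=0$ and $\Lambda^{k+1}y=(\omega*\Lambda^ky+y)^+$. These sequences increase to a limit $\Lambda y\in[0,\infty]^{\mathbb Z}$, which satisfies $\Lambda y=(\omega*\Lambda y+y)^+$.

**Lemma 3.4.** *Let $c>0$.*

(i) *If $w\ge0$ and $w\ge\omega*w+y$, then $\Lambda y\le w$. In particular, $\Lambda$ is monotone and subadditive.*

(ii) $(\Lambda y)_t\le E_\tau\sup_{k\ge0}\sum_{0\le i<k}y_{t-\tau_i}$.

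(iii) *If $\zeta\ge0$ is stationary and integrable, then $E\min\{c,(\omega*\Lambda(\zeta-c))_0\}\le E\zeta_0$.*

(iv) *Let $W\ge0$ and $y$ be real random sequences with $W\le(\omega*W+y-c)^+$. If the $W_t$, $t<0$, are identically distributed and integrable, then $W\le\Lambda y$ almost surely.*

*Proof.* Parts (i) and (ii) follow by induction for $\Lambda^ky$, using Jensen's inequality in (ii).

For (iii), the sequences $w^k=\Lambda^k(\zeta-c)$ are stationary and integrable, and

$$w^{k+1}=\omega*w^k+\zeta-\min(c,\omega*w^k+\zeta).$$

Since $Ew_0^{k+1}\ge Ew_0^k$, we get $E\min\{c,(\omega*w^k)_0\}\le E\zeta_0$. Let $k\to\infty$.

For (iv), the sequence $v=(W-\Lambda y)^+$ satisfies $v\le(\omega*v-c)^+$. By Jensen's inequality, $(v-a)^+\le\omega*(v-a-c)^+$ for $a\ge0$. Iteration gives $v_t\le E_\tau(W_{t-\tau_k}-kc)^+$. For $k>t$, it follows that $Ev_t\le E(W_{-1}-kc)^+$, which tends to zero. □

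We now fix some objects for the rest of Section 3, whenever $G$ is non-affine and satisfies (3.1). Replacing $X_t$ by $X_t-\mu$, we take $\mu=0$ in (3.4). We then take $r,z,h,\gamma$ from Lemma 3.2 for the translated map.

Choose $0<\lambda<1$ with $2h\lambda\le c/2$, and put $\psi(v)=\lambda\inf_{|y|\le|v|+2h}f_\varepsilon(y)$. The convolution of $\psi$ with the uniform density on $[-2h,2h)$ is at most $\lambda f_\varepsilon$. We can therefore realize the innovations as

$$\varepsilon_t=V_t+B_tU_t.$$

Here the triples $(V_t,B_t,U_t)$ are iid, $B_t\in\{0,1\}$, $U_t$ is uniform on $[-2h,2h)$ and independent of $(V_t,B_t)$, and

$$P(B_t=1,\ V_t\in dv)=\psi(v)\,dv. \tag{3.6}$$

Note that $\psi$ is bounded away from zero on compact sets, $EB_t\le\lambda$ and $EV_t=0$.

Let $\bar V_t$ be $V_t\mathbf 1_{\{|V_t|\le T\}}$ minus its mean, with $T$ so large that $E|V_t-\bar V_t|\le c/2$. Fix $M\ge\max(M_0,4T+7c)$, and define

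$$\zeta_t=|V_t-\bar V_t|+2hB_t,\qquad\xi_t=\mathrm{sgn}(G_t)\bar V_t,\qquad W_t=(|X_t|-M)^+,$$

with $\mathrm{sgn}(0)=1$. Then $E\zeta_t\le c$, $E\zeta_t^q<\infty$ and $|\xi_t|\le2T$. Since $|G_t+\bar V_t|\le\max(|G_t|,4T)+\xi_t$, (3.4) gives

$$|X_t-G_t-V_t|\le2hB_t\quad\Longrightarrow\quad W_t\le\big((\omega*W)_t+\xi_t+\zeta_t-7c\big)^+. \tag{3.7}$$

Two standard facts will be used. First, let $\vartheta=c/(4T^2)$. For martingale differences $\xi_t$ bounded by $2T$ and any finite set $I$, Hoeffding's lemma gives

$$E\exp\Big(\vartheta\sum_{t\in I}(\xi_t-c)\Big)\le e^{-\vartheta c|I|/2}. \tag{3.8}$$

Second, a random walk with negative mean and square integrable steps has an integrable maximum **[10]**. Hence

$$C_1:=1+\vartheta^{-1}\sum_{k\ge1}e^{-\vartheta ck/2}+E\sup_{k\ge0}\sum_{i=1}^k(\zeta_i-2c)<\infty.$$

*Proof of Theorem* 3.1. *Sufficiency.* Put $X_t=\xi_t=0$ for $t\le0$, and define $X_t$ by (1.1) for $t\ge1$. By (3.7) and Lemma 3.4 (iv) and (i),

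$$W\le\Lambda(\xi-c)+\Lambda(\zeta-2c).$$

Lemma 3.4 (ii), (3.8) and the inequality $y^+\le\vartheta^{-1}e^{\vartheta y}$ yield $\sup_tE|X_t|\le M+C_1$.

The averages over $1\le s\le n$ of the laws of $(X_{t+s},\varepsilon_{t+s})_{t\in\mathbb Z}$ are thus tight. Under any limit point, the sequence is stationary, $E|X_0|\le M+C_1$, and $\varepsilon_0$ has the given law and is independent of the past. For every $m$, the inequality

$$E\min\{1,|X_0-\varepsilon_0-G(X_{-1},\ldots,X_{-m},0,0,\ldots)|\}\le(M+C_1)\sum_{j>m}\omega_j$$

also passes to the limit. Letting $m\to\infty$ gives (1.1).

*Necessity.* Let $X$ be a stationary solution, let $x$ be finitely supported, and let $\eta>0$. For large $m$, the event $\sum_{j>m}\omega_j|X_{-j}|<\eta$ has positive probability. Given the values before time $-m$, the vector $(X_{-m},\ldots,X_{-1})$ has a positive density. Hence $P(|\mathbf X_0-x|_\omega<2\eta)>0$.

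The function $R(x)=G(x)-\sum_j\omega_jx_j$ is continuous and nonincreasing, and $ER(\mathbf X_0)=0$ by (1.1). Suppose that $G(b,b,\ldots)\ge b$ for all $b$. Then $R\ge0$ on bounded sequences, and hence everywhere. So $R(\mathbf X_0)=0$ almost surely, and the preceding paragraph forces $R\equiv0$. This is impossible because $G$ is not affine. The other half of (3.1) follows in the same way.

*Uniqueness and causality.* Take two stationary solutions, possibly with the same law. Realize them as $X$ and $Y$, with common innovations and conditionally independent given these. The triple $(X,Y,\varepsilon)$ is stationary. The conditional law of $(X_s)_{s<t}$ given all innovations depends only on $\mathcal F_{t-1}$. The same holds for $Y$, and hence for the pair. So $\varepsilon_t$ is independent of the joint past.

Let $D=X-Y$. The two sides of $|D_0|\le\sum_j\omega_j|D_{-j}|$ have the same mean, so

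$$|D_0|=|G(\mathbf X_0)-G(\mathbf Y_0)|=|\mathbf X_0-\mathbf Y_0|_\omega\quad\text{almost surely}. \tag{3.9}$$

Concavity gives $|D_0|^{1/2}\ge\sum_j\omega_j|D_{-j}|^{1/2}$, again with equal means. By strict concavity, $|D_0|=|D_{-r}|$. Consequently $|D_{-r}|=|D_{-kr}|$ for all $k$.

Suppose that the support of the law of $|D_0|$ contains a point $2s_0>0$. By (3.2), the function $v\mapsto G(z^{[v]})$ is not affine with slope $\pm\omega_r$. So there is a $v_0$ with

$$|G(z^{[v_0+s_0]})-G(z^{[v_0-s_0]})|<2s_0\omega_r.$$

By continuity, there is an $\eta>0$ such that $|G(x)-G(x^{[y_r]})|<\omega_r|x_r-y_r|$, and hence $|G(x)-G(y)|<|x-y|_\omega$, whenever

$$\sum_{j\ne r}\omega_j|x_j-z_j|\le2\eta,\qquad\Big|\frac{x_r+y_r}2-v_0\Big|\le\eta,\qquad\big||x_r-y_r|-2s_0\big|\le\eta. \tag{3.10}$$

For large $m$, consider the event that $\big||D_{-r}|-2s_0\big|\le\eta$ and $\sum_{j>m}\omega_j|X_{-j}|\le\eta$. It has positive probability, and up to a null set it is determined before time $-m$. Given the past, each of $X_s$ and $(X_s+Y_s)/2$ is a translate of $\varepsilon_s$. Conditioning successively at $s=-m,\ldots,-1$, we see that $(\mathbf X_0,\mathbf Y_0)$ satisfies (3.10) with positive probability. This contradicts (3.9), so $X=Y$.

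For two copies of one solution, this shows that the conditional law of $X_0$ given $\mathcal F_0$ is a point mass at some $J(\mathcal F_0)$. For two solutions, it shows that they have the same $J$. □

**3.2. Short memory.**

**Theorem 3.5.** *Assume Condition* 2.1. *Suppose that $G$ is not affine and satisfies* (3.1), *and let $p\ge1$.*

(i) *If $q>(1+d)p$, then $\sum_{k\ge1}\delta_p(k)<\infty$. In particular, $q>2p$ suffices for every $\omega$.*

(ii) *If $\omega_j=O(j^{-1-\beta})$ for some $\beta>0$, and $q>(4+\beta)p$, then $\delta_p(k)=O(k^{-1-\beta})$.*

For the fractional ARIMA coefficients and enough moments, part (ii) replaces the order $k^{d-1}$ of the linear model by $k^{-d-1}$. Part (i) yields the following dichotomy.

**Corollary 3.6.** *Assume Condition* 2.1 *with $q>2+2d$, and let $X$ be a stationary solution. Then $X$ has finite variance and absolutely summable covariances if and only if $G$ is not an affine map with a unit root. In that case, for every Lipschitz $\phi$, the process*

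$$n^{-1/2}\sum_{1\le t\le ns}\{\phi(X_t)-E\phi(X_0)\},\qquad0\le s\le1,$$

*converges weakly to a Brownian motion, possibly degenerate.*

The proof of Theorem 3.5 expands the effect of $\varepsilon_0$ over renewal paths. Along each path, Lemma 3.2 removes a fixed fraction of this effect at many times. For this to happen, the past of the chain must be of moderate size at most points of the path. We establish that first.

For an integer $n\ge3$, let $\varrho=\lceil\log^2n\rceil$. For $H\ge0$, define $w_t^H=0$ for $t<0$, $w_0^H=H$, and

$$w_t^H=\big((\omega*w^H)_t-1/\varrho\big)^+\quad(t\ge1),\qquad\varphi_t^H=\min\{1,\varrho(\omega*w^H)_t\}\quad(t\in\mathbb Z).$$

Thus a mass $H$ spreads from the origin according to $\omega$, and the site $t$ retains $\varphi_t^H/\varrho$ of it. With $\iota_t=\mathbf 1_{\{t=0\}}$, we have

$$w^H+\varphi^H/\varrho=\omega*w^H+H\iota,\qquad\sum_t\varphi_t^H\le\varrho H. \tag{3.11}$$

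The inequality follows on summing the identity over $t\le N$, since $\sum_{t\le N}(\omega*w^H)_t\le\sum_{t\le N}w_t^H$. Also, $\varphi^H$ is nondecreasing in $H$.

Call a set $A$ of $n$ integers *$H$-thin* if

$$\sum_{t\in A}\varphi_{t-s}^H\le n/\varrho\qquad\text{for all }s\in\mathbb Z.$$

Translates of thin sets are thin. If $H\le n/\varrho^2$, every set of $n$ integers is $H$-thin.

**Lemma 3.7.** *There is a constant $C_0\ge1$, depending only on $M,T,c$ and the law of $\zeta_0$, with the following property. Fix $\alpha>0$ and weights $0\le\nu_j\le\omega_j$. Put $|\nu|=\sum_j\nu_j$ and $H=n^\alpha$. Let $X$ be a real random sequence such that the $X_t$, $t<0$, are identically distributed and integrable, and such that $W=(|X|-M)^+$ satisfies*

$$W\le(\omega*W+\xi+\zeta+H\iota-7c)^+. \tag{3.12}$$

*Here $\xi$ is any martingale difference sequence bounded by $2T$, and $\zeta$ is iid with the law fixed above. Then, for every $H$-thin set $A$ of size $n$,*

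$$P\Big(\sum_{t\in A}\min\{1,(\nu*|X|)_t\}>C_0|\nu|n\Big)\le CH^{1-q},$$

*where $C$ does not depend on $n$, $A$, $X$ or $\xi$.*

*Proof.* We may assume that $|\nu|>0$ and that $n$ is large. In particular, $1/\varrho\le c$. Note that $e^{-\eta\varrho}=o(H^{1-q})$ for each $\eta>0$. Put

$$\zeta_t'=\zeta_t\mathbf 1_{\{\zeta_t\le\varrho^2\}},\qquad\zeta_t''=\zeta_t\mathbf 1_{\{\varrho^2<\zeta_t\le H\}},$$

$$\Phi_t=\sum_s\varphi_{t-s}^{\zeta_s''},\qquad\zeta_t'''=\zeta_t\mathbf 1_{\{\zeta_t>H\}}+(\Phi_t/\varrho-c)^+.$$

By (3.11), $E\Phi_t\le\varrho E\zeta_0''\le E\zeta_0^2/\varrho$. The four sequences

$$y^{(1)}=\xi-c,\qquad y^{(2)}=\zeta'-2c,\qquad y^{(3)}=\zeta''+H\iota-\frac{\Phi+\varphi^H}\varrho,\qquad y^{(4)}=\zeta'''-c$$

have sum at least $\xi+\zeta+H\iota-6c$. By Lemma 3.4 (iv) and (i),

$$|X|\le M+\sum_{i=1}^4W^{(i)},\qquad W^{(i)}=\Lambda y^{(i)}.$$

*The first two terms.* Let $y$ be $y^{(1)}$ or $y^{(2)}$, and fix a realization of $\tau$. Define

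$$S_{t,k}=\sum_{0\le i<k}y_{t-\tau_i},\qquad Y_t=\max_{0\le k\le\varrho^6}S_{t,k},\qquad Y_t'=\sum_{k>\varrho^6}S_{t,k}^+.$$

By Lemma 3.4 (ii), $\Lambda y\le E_\tau Y+E_\tau Y'$. The $y_t$ are bounded by $\varrho^2$ and have conditional means at most $-c$ given their own past. Azuma's inequality gives $P(S_{t,k}>0)\le\exp\{-kc^2/(8\varrho^4)\}$. Hence $EY_t'\le Ce^{-\varrho}$. Also, $0\le Y_t\le\varrho^8$.

Let $I_t=\{t-\tau_i:0\le i<\varrho^6\}$. If $I_{t_1},\ldots,I_{t_l}$ are disjoint, then

$$E(Y_{t_1}\cdots Y_{t_l})\le C_1^l. \tag{3.13}$$

For $y^{(2)}$ this follows from independence. For $y^{(1)}$, bound $Y_t$ by $\vartheta^{-1}\sum_{1\le k\le\varrho^6}e^{\vartheta S_{t,k}}$, expand the product, and use (3.8).

Each $I_t$ meets $I_{t'}$ for at most $\varrho^{12}$ values of $t'$. In a tuple $(t_1,\ldots,t_\varrho)\in A^\varrho$, call $t_i$ new if $I_{t_i}$ is disjoint from all the earlier sets. A new entry has at most $n$ possible values. Any other entry has at most $\varrho^{13}$ possible values, given the earlier entries. Bounding the factors that are not new by $\varrho^8$, and applying (3.13) to the new ones, we get

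$$E\Big(\sum_{t\in A}Y_t\Big)^\varrho\le(C_1n+\varrho^{21})^\varrho\le(2C_1n)^\varrho.$$

This holds for every $\tau$ and every translate of $A$. By Minkowski's inequality,

$$\Big\|\sum_{t\in A}(\nu*E_\tau Y)_t\Big\|_\varrho\le2C_1|\nu|n.$$

Markov's inequality now gives, for $i=1,2$,

$$P\Big(\sum_{t\in A}(\nu*W^{(i)})_t>(4C_1+1)|\nu|n\Big)\le2^{-\varrho}+Ce^{-\varrho}.$$

*The third term.* By (3.11), the sequence $w_t=w_t^H+\sum_sw_{t-s}^{\zeta_s''}$ satisfies $w=\omega*w+y^{(3)}$. Hence $W^{(3)}\le w$, and

$$\min\{1,(\omega*W^{(3)})_t\}\le\varphi_t^H+\Phi_t.$$

Thinness gives $\sum_{t\in A}\varphi_t^H\le n/\varrho$. It also shows that $(\varrho/n)\sum_{t\in A}\Phi_t$ is a sum over $s$ of independent variables with values in $[0,1]$. The mean of this sum is at most $E\zeta_0^2$. Any such sum $S$ satisfies $Ee^S\le e^{2ES}$. Therefore

$$P\Big(\sum_{t\in A}\min\{1,(\omega*W^{(3)})_t\}>|\nu|n\Big)\le Ce^{-|\nu|\varrho}.$$

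*The fourth term.* The same exponential bound gives $Ee^{\Phi_0}\le C$. Thus

$$E\zeta_0'''\le H^{1-q}E\zeta_0^q+Ce^{-c\varrho}\le CH^{1-q}.$$

By Lemma 3.4 (iii) and Markov's inequality,

$$P\Big(\sum_{t\in A}\min\{1,(\omega*W^{(4)})_t\}>|\nu|n\Big)\le CH^{1-q}.$$

Since $\nu\le\omega$, the lemma holds with $C_0=M+8C_1+4$. □

We next construct the coupling. Let $\mathcal G_t=\sigma(V_s,B_s,U_s:s\le t)$, and fix two numbers $a,a'$. For $t<0$, let $X_t=\widetilde X_t$ be the stationary solution. Put $X_0=G_0+a$ and $\widetilde X_0=G_0+a'$.

For $t\ge1$, write $\widetilde G_t=G(\widetilde{\mathbf X}_t)$ and $g_t=G_t-\widetilde G_t$. Let $\widetilde U_t$ be the point of $[-2h,2h)$ congruent to $U_t+g_t$ modulo $4h$, and set

$$X_t=G_t+V_t+B_tU_t,\qquad\widetilde X_t=\widetilde G_t+V_t+B_t\widetilde U_t.$$

Given $\mathcal G_{t-1}$, the variable $\widetilde U_t$ is uniform and independent of $(V_t,B_t)$. So both sequences follow (1.1) for $t\ge1$, with the correct innovation law.

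Put $\widehat g_t=g_t+U_t-\widetilde U_t$. Then $\widehat g_t\in4h\mathbb Z$, $|\widehat g_t-g_t|<4h$ and $E(\widehat g_t|\mathcal G_{t-1})=g_t$. In particular, $\widehat g_t$ and $g_t$ never have opposite signs, and $\widehat g_t=0$ if $g_t=0$. With the convention $0/0=1$, define

$$\widehat Z_t=\widehat g_t/g_t,\qquad Z_t=1-B_t+B_t\widehat Z_t.$$

Let $D=X-\widetilde X$. For $t\ge1$,

$$D_t=Z_tg_t,\qquad Z_t\ge0,\qquad E(Z_t|\mathcal G_{t-1},V_t,B_t)=1. \tag{3.14}$$

A *path* is a finite sequence of integers $\pi=(0=t_0<t_1<\cdots<t_l)$. Its weight is $\omega(\pi)=\prod_{i=1}^l\omega_{t_i-t_{i-1}}$. Define

$$dP^\pi=Z_{t_1}\cdots Z_{t_l}\,dP.$$

By (3.14), $P^\pi$ is a probability measure that agrees with $P$ on $\mathcal G_0$. Under $P^\pi$, each $(V_t,B_t)$ keeps its law and remains independent of $\mathcal G_{t-1}$.

The implication (3.7) does not involve the law of $U_t$. At $t=0$ we use (3.4) instead, and set $\xi_0=0$. Consequently, if $|a|,|a'|\le H$, then both $X$ and $\widetilde X$ satisfy the hypotheses of Lemma 3.7 under every $P^\pi$.

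Fix $m\ge r$ such that $z_j=0$ for $j>m$ and $C_0\sum_{j>m}\omega_j\le\gamma/8$. Put

$$L=8mC_0,\qquad L_1=m(2L+4h),\qquad\kappa=\gamma/L_1\in(0,1).$$

Call a time $t>m$ *calm* if

$$\sum_{j>m}\omega_j|X_{t-j}|\le\gamma/2 \tag{3.15}$$

and

$$\sum_{v<t-m}\omega_{s-v}|X_v|\le L,\qquad\sum_{v<t-m}\omega_{s-v}|\widetilde X_v|\le L\qquad\text{for }t-m\le s<t. \tag{3.16}$$

This event belongs to $\mathcal G_{t-m-1}$. On it, $|D_s|\le2L+4h+\max_{t-m\le v<s}|D_v|$ for $t-m\le s<t$, an empty maximum being zero. Hence $|D_s|\le L_1$ for these $s$.

Let $\mathcal K_t\in\mathcal G_{t-1}$ be the event that $t$ is calm and the following three requirements hold:

- $B_s=1$ for $t-m\le s<t$;
- $|X_{t-j}-z_j|\le\gamma/2$ for $1\le j\le m$, $j\ne r$;
- $|X_{t-r}+\widetilde X_{t-r}|\le2h$.

For $t\le m$, let $\mathcal K_t$ be empty. On $\mathcal K_t$ we have $D_{t-r}\in4h\mathbb Z$. So either $D_{t-r}=0$, or the interval between $X_{t-r}$ and $\widetilde X_{t-r}$ contains $[-h,h]$ and (3.3) applies. Since $\kappa\omega_r|D_{t-r}|\le\gamma$ on $\mathcal K_t$, we obtain in all cases

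$$|g_t|\le\sum_j\omega_j|D_{t-j}|-\kappa\omega_r|D_{t-r}|\mathbf 1_{\mathcal K_t}. \tag{3.17}$$

Let $N_\pi$ be the number of $i$ such that $t_i-t_{i-1}=r$ and $\mathcal K_{t_i}$ occurs.

Fix $\alpha>0$. For a path with $l$ steps, put

$$n=\lfloor\omega_rl/(2m+2)\rfloor,\qquad H=n^\alpha.$$

If the path has at least $\omega_rl/2$ steps of length $r$, number these steps in order. Let $A(\pi)$ consist of the right endpoints of those numbered $m+1,2(m+1),\ldots,n(m+1)$. Call $\pi$ *regular* if it has that many steps of length $r$, if $n\ge3$, and if $A(\pi)$ is $H$-thin.

**Lemma 3.8.** *If $\pi$ is regular and $|a|,|a'|\le H$, then $E^\pi(1-\kappa)^{N_\pi}\le CH^{1-q}$, where $C$ does not depend on $\pi$, $a$ or $a'$.*

*Proof.* Write $A=A(\pi)$. Apply Lemma 3.7 to $X$ and $A$, with $\nu_j=\omega_j\mathbf 1_{\{j>m\}}$. Outside the exceptional event, (3.15) fails for at most $n/4$ points of $A$. Apply it also to $X$ and $\widetilde X$, with $\nu=\omega/L$ and the sets $A-1,\ldots,A-m$. Outside the exceptional events, (3.16) fails for at most $2mC_0n/L=n/4$ points. Hence

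$$P^\pi(\text{fewer than }n/2\text{ points of }A\text{ are calm})\le CH^{1-q}. \tag{3.18}$$

Let $t$ be calm and $t-m\le s<t$. Suppose that the requirements of $\mathcal K_t$ have been met at times $t-m,\ldots,s-1$. At those times both chains are bounded by $L_2=\max_j|z_j|+1+h+L_1$. So

$$|G_s|,\ |\widetilde G_s|\le|G(0)|+L+L_2.$$

The requirement at time $s$ is that $B_s=1$ and that $V_s$ lies in a certain interval of length $\gamma$ or $2h$. This interval is determined by $\mathcal G_{s-1}$ and $U_s$, and it lies in a fixed compact set. By (3.6), the requirement has $P$-probability at least some constant $\eta_0>0$, given $\mathcal G_{s-1}$ and $U_s$.

Under $P^\pi$, the conditional law of $(V_s,B_s,U_s)$ given $\mathcal G_{s-1}$ is either unchanged or multiplied by $Z_s$. On $\{B_s=1\}$ we have $Z_s=\widehat Z_s$, which is determined by $\mathcal G_{s-1}$ and $U_s$, and $E(\widehat Z_s|\mathcal G_{s-1})=1$. So the requirement also has $P^\pi$-probability at least $\eta_0$, given $\mathcal G_{s-1}$. It follows that

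$$P^\pi(\mathcal K_t|\mathcal G_{t-m-1})\ge\eta_0^m\qquad\text{when }t\text{ is calm}.$$

The points of $A$ exceed $m$ and are more than $m$ apart. Successive conditioning therefore gives

$$E^\pi\prod_{t\in A}\frac{1-\kappa\mathbf 1_{\mathcal K_t}}{1-\kappa\eta_0^m\mathbf 1_{\{t\text{ calm}\}}}\le1.$$

Together with (3.18), this yields

$$E^\pi(1-\kappa)^{N_\pi}\le(1-\kappa\eta_0^m)^{n/2}+CH^{1-q}\le CH^{1-q}.\qquad\square$$

*Proof of Theorem* 3.5. We have $D_t=0$ for $t<0$ and $D_0=a-a'$. Iterating (3.14) and (3.17), we get

$$|D_k|\le|a-a'|\sum_\pi\omega(\pi)Z_{t_1}\cdots Z_{t_l}(1-\kappa)^{N_\pi},$$

where the sum is over the paths that end at $k$. Therefore

$$E(|g_k|\,|\,\mathcal G_0)=E(|D_k|\,|\,\mathcal G_0)\le|a-a'|\sum_\pi\omega(\pi)\Gamma_\pi(a,a'),$$

where $\Gamma_\pi(a,a')=E^\pi[(1-\kappa)^{N_\pi}|\mathcal G_0]\in[0,1]$. This quantity is a function of $\mathcal F_{-1}$, $a$ and $a'$.

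At $(a,a')=(\varepsilon_0,\varepsilon_0')$, the left side bounds the Wasserstein distance in (2.1). The pair $(\varepsilon_0,\varepsilon_0')$ is independent of $\mathcal F_{-1}$, and $\Gamma_\pi^p\le\Gamma_\pi$. For regular $\pi$, Lemma 3.8 thus gives

$$\begin{aligned}E\big[|\varepsilon_0-\varepsilon_0'|^p\,\Gamma_\pi(\varepsilon_0,\varepsilon_0')^p\big]&\le CH^{1-q}+E\big[|\varepsilon_0-\varepsilon_0'|^p\mathbf 1_{\{\max(|\varepsilon_0|,|\varepsilon_0'|)>H\}}\big]\\&\le CH^{p-q}.\end{aligned}$$

For the other paths we use $\Gamma_\pi\le1$. Let $\mathcal I_l$ be the event that $(\tau_0,\ldots,\tau_l)$ is not regular. Minkowski's inequality gives

$$\delta_p(k)\le C\sum_{l\ge1}\Big\{l^{-\alpha(q/p-1)}P_\tau(\tau_l=k)+P_\tau(\tau_l=k,\ \mathcal I_l)\Big\}. \tag{3.19}$$

(i) Since $q>(1+d)p$, we can choose $\alpha$ with $p/(q-p)<\alpha<1/d$. The first terms in (3.19) are then summable over $k$ and $l$. It remains to show that $\sum_lP_\tau(\mathcal I_l)<\infty$.

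The probability of fewer than $\omega_rl/2$ steps of length $r$ is exponentially small in $l$. For thinness we use Khas'minskii's moment argument. Put $Q_s=\sum_{i=1}^l\varphi_{\tau_i-s}^H$. Since $0\le\varphi^H\le1$ and $\sum_t\varphi_t^H\le\varrho H$, condition (iii) gives

$$\sup_s\sum_tu_t\varphi_{t-s}^H\le\sup_{|A|\le\lceil\varrho H\rceil}\sum_{t\in A}u_t\le C(\varrho H)^d.$$

For an integer $j\ge1$, expand $Q_s^j$, order the indices, and use the Markov property. This gives

$$E_\tau Q_s^j\le j!\,\{C(\varrho H)^d\}^{j-1}E_\tau Q_s.$$

As $\sum_sQ_s\le l\varrho H$, we conclude that

$$P_\tau\Big(\sup_sQ_s>n/\varrho\Big)\le j!\,l\varrho H\,\{C(\varrho H)^d\}^{j-1}(\varrho/n)^j.$$

Because $\alpha d<1$, this is $O(l^{-2})$ for a large fixed $j$. This proves (i).

(ii) Choose $\alpha<1$ with $\alpha(q/p-1)>3+\beta$. If $\tau_l=k$, some step has length at least $k/l$. Conditioning on the other $l-1$ steps gives

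$$P_\tau(\tau_l=k)\le l\sup_{j\ge k/l}\omega_j\le Cl^{2+\beta}k^{-1-\beta}.$$

For large $l$ we have $H\le n/\varrho^2$, so $\mathcal I_l$ requires fewer than $\omega_rl/2$ steps of length $r$. The same conditioning gives, for all $l$,

$$P_\tau(\tau_l=k,\ \mathcal I_l)\le Ce^{-l/C}l^{2+\beta}k^{-1-\beta}.$$

Inserting both bounds in (3.19) proves (ii). □

*Proof of Corollary* 3.6. If $G$ is not affine, Theorems 3.1 and 3.5 show that $X$ is causal and that $\sum_k\delta_2(k)<\infty$. If $G$ is affine without a unit root, Wiener's lemma shows that $X$ is a constant plus a causal linear process with absolutely summable coefficients. So the same conclusion holds.

By (2.2), $\sum_{k\ge0}\|\mathcal P_0\phi(X_k)\|<\infty$. The orthogonal expansion $\phi(X_0)-E\phi(X_0)=\sum_{k\ge0}\mathcal P_{-k}\phi(X_0)$ then gives finite variance and absolutely summable covariances. Summability of these projections is Hannan's condition, under which a centered causal function of iid variables satisfies the invariance principle **[4, 8]**.

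Finally, let $G$ be affine with a unit root. Summable covariances would give $X$ a continuous spectral density. Its product with $|1-\sum_{j\ge1}a_je^{\sqrt{-1}jv}|^2$ would vanish at some $v$. But this product is the spectral density of $\varepsilon$, a positive constant. □

**4. Applications.** We first return to the estimation problem of **[17, 18]**. Let $F$ and $f$ be the distribution function and density of $X_0$, and let $F_n$ be the empirical distribution function of $X_1,\ldots,X_n$. Let $K$ be a compactly supported Hölder continuous function on $\mathbb R$ with $\int K(v)\,dv=1$ and $\int vK(v)\,dv=0$. Put

$$f_n(x)=\frac1{nb_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{b_n}\Big).$$

**Theorem 4.1.** *Assume Condition* 2.1 *with $q>2+2d$. Suppose that $G$ is not affine and satisfies* (3.1). *Let $f_\varepsilon$ be twice continuously differentiable, with $f_\varepsilon,f_\varepsilon',f_\varepsilon''$ bounded and square integrable. If $b_n\to0$ and $\log n=o(nb_n)$, then*

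$$\sup_x|f_n(x)-f(x)|=O_{\rm a.s.}\bigg(\sqrt{\frac{\log n}{nb_n}}+b_n^2\bigg), \tag{4.1}$$

*and*

$$\sup_{|x-y|\le b_n}\sqrt n\,|(F_n-F)(x)-(F_n-F)(y)|=O_{\rm a.s.}\big(\sqrt{b_n\log n}\big)+o_{\rm a.s.}\big(b_n\sqrt{\log n}\,\log\log n\big). \tag{4.2}$$

*Proof.* The conditional density of $X_{k+1}$ given $\mathcal F_0$ is $E[f_\varepsilon(x-G_{k+1})|\mathcal F_0]$. As in **[18]**, put

$$\overline\theta_2(k)^2=\int\big\|E[f_\varepsilon(x-G_{k+1})|\mathcal F_0]-E[f_\varepsilon(x-G_{k+1}^*)|\mathcal F_0^*]\big\|^2\,dx,$$

and define $\overline\psi_2(k)$ in the same way with $f_\varepsilon'$ in place of $f_\varepsilon$. The maps $y\mapsto f_\varepsilon(\cdot-y)$ and $y\mapsto f_\varepsilon'(\cdot-y)$ are Lipschitz from $\mathbb R$ to $L^2(\mathbb R)$. Hence $\overline\theta_2(k)+\overline\psi_2(k)\le C\delta_2(k+1)$, which is summable by Theorem 3.5.

For an integrable causal sequence with a bounded one-step conditional density, this summability implies (4.2), by **[16,** Theorem 2.1] and Parseval's identity. If moreover $f$ has a bounded continuous second derivative, it implies (4.1), by **[18,** Theorem 3.1 (ii) and Remark 3.2]. Both density conditions hold here, because the one-step conditional density is $f_\varepsilon(x-G_1)$ and $f(x)=Ef_\varepsilon(x-G_0)$. □

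With $b_n\asymp(n^{-1}\log n)^{1/5}$, the bound (4.1) is the iid rate $(n^{-1}\log n)^{2/5}$, whatever the value of $d$.

Next, let $\phi$ be a non-affine function with Lipschitz constant at most one, and consider

$$X_t=\sum_j\omega_j\phi(X_{t-j})+\varepsilon_t\qquad\text{or}\qquad X_t=\phi\Big(\sum_j\omega_jX_{t-j}\Big)+\varepsilon_t.$$

Under conditions (i)–(ii), either model has a stationary solution exactly when $\phi(y)-y$ takes both signs. For the threshold function $\phi(y)=a_0+a\max(y,0)+b\min(y,0)$, with distinct $a,b\in[-1,1]$, the criterion reads

$$(a<1\text{ or }a_0<0)\quad\text{and}\quad(b<1\text{ or }a_0>0).$$

It does not depend on $\omega$. For $\omega_1=1$ it agrees with the ergodicity criterion of **[1]**.

We finish by showing that the two numerical thresholds in our results are sharp. The first is the moment condition.

**Proposition 4.2.** *Let $0<d\le1$, $1-\sum_j\omega_js^j=(1-s)^d$ and $G(x)=\sum_j\omega_jx_j^+-1$. This map is non-affine and satisfies* (3.1).

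(i) *For each $p\ge2$, there is an innovation law satisfying condition* (ii) *with $q=(1+d)p$ for which $\sum_k\delta_p(k)=\infty$.*

(ii) *If condition* (ii) *holds and $E(\varepsilon_0^+)^{2+2d}=\infty$, then $n^{-1}\mathrm{Var}(X_1+\cdots+X_n)\to\infty$, infinite values being allowed.*

*Proof.* Here $u_k=\Gamma(k+d)/(\Gamma(d)k!)\asymp k^{d-1}$ is nonincreasing, and $\sum_{i<k}u_i=ku_k/d$. For $k\ge1$,

$$E(X_k^+|\mathcal F_0)\ge E(X_k|\mathcal F_0)\ge\sum_{j\le k}\omega_jE(X_{k-j}^+|\mathcal F_0)-1.$$

Since $X_0\ge\varepsilon_0-1$, induction gives

$$E(X_k|\mathcal F_0)\ge u_kX_0^+-\sum_{i<k}u_i\ge u_k(\varepsilon_0-1-k/d).$$

Put $\Delta_k=E(X_k|\mathcal F_0)-E(X_k^*|\mathcal F_0^*)$. There are $c_1,y_1>0$ such that, for $y\ge y_1$ and $1\le k\le dy/2$,

$$E\big(\Delta_k\mathbf 1_{\{\varepsilon_0'\le0\}}\,\big|\,\varepsilon_0=y\big)\ge P(\varepsilon_0'\le0)\,u_k(y-1-k/d)-E|X_0|\ge c_1yu_k. \tag{4.3}$$

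The last step uses $yu_k\ge y^d/C$.

For (i), (4.3) gives, for large $k$,

$$\delta_p(k)\ge\|\Delta_k\|_p\ge C^{-1}k^dP(\varepsilon_0\ge2k/d)^{1/p}.$$

Take $f_\varepsilon(x)$ proportional to $(e+|x|)^{-1-q}\log^{-p}(e+|x|)$. Then $E|\varepsilon_0|^q<\infty$, while $\delta_p(k)\ge1/(Ck\log k)$ for large $k$.

For (ii), $G$ is nondecreasing, so all the $\Delta_k$ are nonnegative on $\{\varepsilon_0\ge\varepsilon_0'\}$. The right side of (4.3), summed over $1\le k\le dy/2$, is of order $y^{1+d}$. Jensen's inequality and monotone convergence therefore give $\|\sum_{k=0}^j\Delta_k\|\to\infty$. Finally,

$$\mathrm{Var}\Big(\sum_{t=1}^nX_t\Big)\ge\sum_{s=1}^n\Big\|\mathcal P_s\sum_{t=1}^nX_t\Big\|^2=\frac12\sum_{j=0}^{n-1}\Big\|\sum_{k=0}^j\Delta_k\Big\|^2.\qquad\square$$

**Example 4.3.** Nonlinear long memory is possible with Gaussian innovations as soon as the coefficients are allowed to sum to more than one. Take the weights of Proposition 4.2 with $d<1/2$, standard normal innovations, and $0<\eta\le1/4$. The non-affine map

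$$G(x)=\sum_j\omega_jx_j+\eta\sin\Big(x_1-\sum_j\omega_jx_{j+1}\Big)$$

satisfies (1.2) with coefficients of sum $1+2\eta$.

Let $Y$ be the stationary solution of $Y_t=\eta\sin Y_{t-1}+\varepsilon_t$. It is centered by symmetry, with $\mathcal P_0Y_0=\varepsilon_0$ and $\|\mathcal P_0Y_k\|\le\sqrt2\,\eta^k$. So its spectral density is continuous, and at the origin it is at least $(1-\sqrt2/3)^2/(2\pi)$.

The series $X_t=\sum_{k\ge0}u_kY_{t-k}$ therefore converges in mean square. It satisfies $X-\omega*X=Y$, and hence (1.1). The spectral density of $X$ has a pole of order $2d$ at the origin, so $X$ has long memory.

## REFERENCES

1. K.S. Chan, J.D. Petruccelli, H. Tong and S.W. Woolford, *A multiple-threshold AR(1) model*, J. Appl. Prob. **22** (1985), 267–279.

2. L. Chen and W.B. Wu, *Stability and asymptotics for autoregressive processes*, Electron. J. Stat. **10** (2016), 3723–3751.

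3. D.J. Daley, *The serial correlation coefficients of waiting times in a stationary single server queue*, J. Austral. Math. Soc. **8** (1968), 683–699.

4. J. Dedecker, F. Merlevède and D. Volný, *On the weak invariance principle for non-adapted sequences under projective criteria*, J. Theor. Prob. **20** (2007), 971–1004.

5. P. Doukhan and L. Truquet, *Functional dependence and synchronous coupling in ergodic autoregressions*, arXiv:2607.08567 (2026).

6. P. Doukhan and O. Wintenberger, *Weakly dependent chains with infinite memory*, Stoch. Proc. Appl. **118** (2008), 1997–2013.

7. L. Giraitis, D. Surgailis and A. Škarnulis, *Stationary integrated ARCH(∞) and AR(∞) processes with finite variance*, Econometric Theory **34** (2018), 1159–1179.

8. E.J. Hannan, *The central limit theorem for time series regression*, Stoch. Proc. Appl. **9** (1979), 281–289.

9. I.A. Ibragimov and Yu.V. Linnik, *Independent and stationary sequences of random variables*, Wolters-Noordhoff, Groningen, 1971.

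10. J. Kiefer and J. Wolfowitz, *On the characteristics of the general queueing process, with applications to random walk*, Ann. Math. Stat. **27** (1956), 147–161.

11. L. Levine and Y. Peres, *Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile*, Potential Anal. **30** (2009), 1–27.

12. R.M. Loynes, *The stability of a queue with non-independent inter-arrival and service times*, Proc. Cambridge Philos. Soc. **58** (1962), 497–520.

13. R. Lyons, R. Pemantle and Y. Peres, *Conceptual proofs of L log L criteria for mean behavior of branching processes*, Ann. Prob. **23** (1995), 1125–1138.

14. D.B. Wilson, *Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)*, in *Monte Carlo methods*, Fields Inst. Commun. **26**, American Mathematical Society, Providence, 2000.

15. W.B. Wu, *Nonlinear system theory: Another look at dependence*, Proc. Nat. Acad. Sci. **102** (2005), 14150–14154.

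16. W.B. Wu, *Oscillations of empirical distribution functions under dependence*, IMS Lect. Notes Mono. Ser. **51** (2006), 53–61; theorem numbering as in arXiv:math/0612692.

17. W.B. Wu, Y.X. Huang and Y.B. Huang, *Kernel estimation for time series: An asymptotic theory*, Stoch. Proc. Appl. **120** (2010), 2412–2431.

18. X. Xiao and H. Yin, *Oscillations and moduli of continuity of kernel density estimators under dependence*, Rocky Mountain J. Math. **45** (2015), no. 5, DOI:10.1216/RMJ-2015-45-5-1659.

19. T. Yamada and S. Watanabe, *On the uniqueness of solutions of stochastic differential equations*, J. Math. Kyoto Univ. **11** (1971), 155–167.
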